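\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tol}{\textup{\texttt{tol}}}
\DeclareMathOperator{\capa}{cap}
\setlist[enumerate]{label=\textup{\roman*)},itemsep=2pt}

\title{An Elementary Convergence Proof for a Globalized Semismooth Newton
Method for Obstacle-type Quasi-variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Alphonse, Christof,
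Hinterm\"uller, and Papadopoulos on the global $q$-superlinear convergence of an
inexact semismooth Newton method for obstacle-type quasi-variational
inequalities. The difficult part of this theorem is the Newton differentiability
of the solution map of the obstacle problem in the energy norm. We split the
Newton remainder into two orthogonal parts and observe that both are nonnegative
by the weak maximum principle. This bounds the energy of the remainder by a
second difference of the solution map, which is negligible by monotone
convergence. Bouligand differentials, Rademacher's theorem, operator topologies,
polyhedricity, and Mignot's differentiability theorem are not needed, and no
hypothesis is added.
\end{abstract}

\section{Introduction}

The subject of this paper is the convergence of semismooth Newton methods for
equations
\begin{equation}\label{eq:F}\tag{F}
  x = H(x)
\end{equation}
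in a real Banach space $X$ and, above all, for the quasi-variational inequality
(QVI)
\begin{equation}\label{eq:Q}\tag{Q}
  u \in K(\Phi(u)),\qquad
  \langle -\Delta u - f, v-u\rangle \ge 0 \quad \forall v \in K(\Phi(u)).
\end{equation}
Here $K(\phi) := \{v \in H_0^1(\Omega) \mid v \le \phi + \Phi_0 \text{ a.e.}\}$,
and the operator $\Phi$ describes how the obstacle responds to the solution. If
$S\colon \phi \mapsto u$ is the solution map of the obstacle problem
\begin{equation}\label{eq:VI}
  u \in K(\phi),\qquad
  \langle -\Delta u - f, v-u\rangle \ge 0 \quad \forall v \in K(\phi),
\end{equation}
then \eqref{eq:Q} is the case $H = S\circ\Phi$ of \eqref{eq:F}.

Alphonse, Christof, Hinterm\"uller, and Papadopoulos \cite{ACHP} solve
\eqref{eq:Q} by computing an inexact Newton step and an inexact fixed-point step
in each iteration and keeping the better one. Their main theorem
\cite[Theorem~3.7]{ACHP} states that, under a contraction condition, this method
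converges $q$-superlinearly in $H_0^1(\Omega)$ from every starting point.

The depth of that theorem lies in one fact: the Dirichlet problem on the inactive
set provides a Newton derivative $G_S$ of $S$ with values in $H_0^1(\Omega)$. The
proof in \cite[Lemma~3.5]{ACHP} rests on three earlier papers. Rauls and
Wachsmuth \cite[Theorem~4.3]{RW} show that the solution operator of this
Dirichlet problem lies in a Bouligand differential, i.e., is a limit of G\^ateaux
derivatives. Christof and Wachsmuth \cite[Theorem~2.12]{CW1} prove Newton
differentiability with respect to such a differential with values in Lebesgue
spaces. They use pointwise convexity, an infinite-dimensional Rademacher theorem,
and compactness and closedness properties in the weak operator topology. In
\cite[Theorem~4.4]{CW2}, the same authors pass to the energy norm by means of
Mignot's directional differentiability theorem \cite{Mignot}, which in turn relies
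on the polyhedricity of the admissible set. We know of no shorter route in the
literature. For related results, see \cite{BU} on convex functions and parametric
operators and \cite[Theorem~3.27]{CPU} on a one-dimensional problem with
$L^1$-data.

We replace this chain by a direct estimate. For $h = \phi-\chi$, the remainder
$e = S(\phi) - S(\chi) - G_S(\phi)h$ satisfies
\begin{equation}\label{eq:key}
  e \ge 0 \quad\text{a.e.}
  \qquad\text{and}\qquad
  \int_\Omega |\nabla e|^2\,\mathrm{d}x \le \int_\Omega |\Delta h|\, e\,\mathrm{d}x .
\end{equation}
The first inequality implies that $e$ is small in a Lebesgue norm, and the second
transfers this to the energy norm. Both are proved by choosing test functions.

Several ideas in our argument come from earlier work. The use of pointwise
convexity together with a compact embedding is due to \cite{CW1}, where the sign of
$e$ is obtained for Bouligand derivatives \cite[Lemma~2.8]{CW1}. The strategy of
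improving a Lebesgue space result by an energy inequality is that of \cite{CW2}.
Squeezing a subgradient between difference quotients is classical for convex
functions, whose semismoothness goes back to \cite{Mifflin}, and discrete maximum
principles are familiar from the analysis of active set methods \cite{HIK}. What
appears to be new is the splitting of $e$ into two orthogonal nonnegative parts,
the resulting energy bound in \eqref{eq:key}, and the observation that no
differentiability theory for $S$ is then required.

\subsection{Main results}

\begin{itemize}
\item Lemma~\ref{lem:split} proves \eqref{eq:key}, and Theorem~\ref{th:S} deduces
the Newton differentiability of $S$. Together with the classical
Lemmas~\ref{lem:firm} and~\ref{lem:compl}, which we also prove, they replace
everything that the main theorem of \cite{ACHP} draws from
\cite{CW1,CW2,Mignot,RW}. This is where the simplification lies.
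\item Theorems~\ref{th:vanilla}, \ref{th:global}, and~\ref{th:local} are the
abstract convergence results \cite[Theorems~2.1, 2.4, and~2.8]{ACHP}. Their proofs
condense the arguments of \cite{ACHP} and of standard inexact Newton theory
\cite{DES}. We include them for completeness and claim no new idea for them.
\item Theorem~\ref{th:main} is the main theorem \cite[Theorem~3.7]{ACHP} for all
dimensions, exponents, domains, and obstacles admitted there, in both its global
and its localized form.
\end{itemize}
The later sections of \cite{ACHP} treat particular applications, such as
thermoforming, and are not revisited here.

\subsection{Notation and basic concepts}

We write $\|\cdot\|$ for the norm of $X$ and for operator norms,
$(\cdot,\cdot)$ for the inner product if $X$ is a Hilbert space, and
$\langle\cdot,\cdot\rangle$ for the dual pairing. A map $F\colon X\to Y$ between
normed spaces is \emph{Newton differentiable} with derivative
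$G_F\colon X\to\LL(X,Y)$ if, at every point $x$,
\[
  \|F(x+h)-F(x)-G_F(x+h)h\|_Y = o(\|h\|)\qquad\text{as } h\to0 .
\]
The same definition is used on open subsets of $X$. A convergence $x_i\to\bar x$ is
\emph{$q$-superlinear} if $\|x_{i+1}-\bar x\|\le o(1)\|x_i-\bar x\|$. An algorithm
converges \emph{finitely} if it stops at the exact solution.

Let $\Omega\subset\R^d$ be open and bounded. The space $H_0^1(\Omega)$ carries the
inner product $(v,w)=\int_\Omega\nabla v\cdot\nabla w\,\mathrm{d}x$, and
$v^\pm:=\max(\pm v,0)$. The capacity of $E\subset\Omega$ is
\[
  \capa(E):=\inf\{\|w\|^2 \mid w\in H_0^1(\Omega),\ w\ge1
  \text{ a.e.\ in a neighborhood of }E\},
\]
and ``q.e.'' means ``outside a set of capacity zero''. A function is
\emph{quasi-continuous} (\emph{quasi-lower semicontinuous}) if there are open sets
$O$ of arbitrarily small capacity such that its restriction to $\Omega\setminus O$
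is continuous (lower semicontinuous). Beyond basic functional analysis, we use only
the following textbook facts; see \cite[Chapter~5]{ABM}, \cite[Chapter~1]{HKM}, and
\cite[\S6.4.3]{BS}.
\begin{enumerate}[label=(S\arabic*),leftmargin=1.2cm]
\item\label{S1} The map $v\mapsto v^+$ is continuous on $H^1(\Omega)$. For
$v\in H_0^1(\Omega)$ and constants $c\ge0$, one has $(v-c)^+\in H_0^1(\Omega)$ and
$(v^+,v^-)=0$. In particular, $(v,v^-)=-\|v^-\|^2$.
\item\label{S2} If $\max(1,2d/(d+2))<p\le\infty$ and $p'\in[1,\infty)$ is the
conjugate exponent, then $H_0^1(\Omega)$ embeds compactly into $L^{p'}(\Omega)$.
\item\label{S3} Capacity is subadditive, and sets of capacity zero have measure
zero. Every $v\in H_0^1(\Omega)$ has a real-valued quasi-continuous representative,
which is unique q.e.\ and which we always use. Convergence in $H_0^1(\Omega)$
implies convergence q.e.\ along a subsequence.
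\end{enumerate}

\section{Semismooth Newton methods for fixed-point equations}

In this section, $X$ is a real Banach space, $H\colon X\to X$ is given, and
$R:=\Id-H$ is the residual of \eqref{eq:F}.

\subsection{The plain inexact method}

\begin{algo}[Inexact semismooth Newton method]\label{alg:1}
Let $x_0\in X$, $\tol\ge0$, and $\{\rho_i\}\subset[0,\infty)$ be given. For
$i=0,1,\dots$, stop if $\|R(x_i)\|\le\tol$. Otherwise, choose $x_N\in X$ with
\begin{equation}\label{eq:xN}
  \|R(x_i)+G_R(x_i)(x_N-x_i)\|\le\rho_i\|R(x_i)\|
\end{equation}
and put $x_{i+1}:=x_N$.
\end{algo}

\begin{theorem}[Local convergence]\label{th:vanilla}
Let $U\subset X$ be an open neighborhood of a solution $\bar x$ of \eqref{eq:F}.
Assume that $R$ is Newton differentiable and $L$-Lipschitz on $U$, that $G_R(x)$ is
invertible with $\|G_R(x)^{-1}\|\le M$ for all $x\in U$, and that
$\rho_i\le\rho^*$ for all $i$, where $ML\rho^*<1$. Then, for all $x_0$ in a ball
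around $\bar x$, Algorithm~\ref{alg:1}
\begin{enumerate}
\item stops after finitely many steps if $\tol>0$;
\item converges finitely or $q$-linearly to $\bar x$ if $\tol=0$;
\item converges finitely or $q$-superlinearly to $\bar x$ if $\tol=0$ and
$\rho_i\to0$.
\end{enumerate}
\end{theorem}

The short proofs of this theorem and the next are in Appendix~\ref{app:conv}.

\subsection{Global convergence under a contraction condition}

\begin{assumption}[Global contraction]\label{ass:global}
The map $H$ is Newton differentiable, and $G_R:=\Id-G_H$. For some
$\gamma\in[0,1)$, $H$ is $\gamma$-Lipschitz and $\|G_H(x)\|\le\gamma$ for all
$x\in X$.
\end{assumption}

\begin{algo}[Globalized method of \cite{ACHP}]\label{alg:2}
Let $x_0\in X$, $\tol\ge0$, and null sequences
$\{\rho_i\},\{\tau_i\}\subset[0,\infty)$ be given. For $i=0,1,\dots$, stop if
$\|R(x_i)\|\le\tol$. Otherwise, choose $x_N$ with \eqref{eq:xN} and $x_B$ with
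\begin{equation}\label{eq:xB}
  \|x_B-H(x_i)\|\le\tau_i\|R(x_i)\| .
\end{equation}
Put $x_{i+1}:=x_N$ if $\|R(x_N)\|\le\|R(x_B)\|$, and $x_{i+1}:=x_B$ if not.
\end{algo}

\begin{theorem}[Global convergence]\label{th:global}
Under Assumption~\ref{ass:global}, equation \eqref{eq:F} has exactly one solution
$\bar x$, and $R$ satisfies the conditions of Theorem~\ref{th:vanilla} with $U=X$,
$L=1+\gamma$, and $M=(1-\gamma)^{-1}$. For every $x_0\in X$,
Algorithm~\ref{alg:2} behaves as follows.
\begin{enumerate}
\item Let $\tol>0$ and $\sup_i\tau_i\le(\lambda-\gamma)/(1+\gamma)$ for some
$\lambda\in(\gamma,1)$. Then the algorithm stops at $i=0$ if $\|R(x_0)\|\le\tol$,
and otherwise at an index
\[
  i\le\left\lceil\frac{\ln\tol-\ln\|R(x_0)\|}{\ln\lambda}\right\rceil .
\]
The last iterate satisfies $\|R(x_i)\|\le\tol$ and
$\|x_i-\bar x\|\le\tol/(1-\gamma)$.
\item Let $\tol=0$. Then either the algorithm stops at $\bar x$, or both
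$x_i\to\bar x$ and $R(x_i)\to0$ hold $q$-superlinearly.
\end{enumerate}
\end{theorem}

\subsection{Localization by projection}

\begin{assumption}[Local contraction]\label{ass:local}
$X$ is a Hilbert space, $H$ is Newton differentiable, and $B\subset X$ is nonempty,
closed, and convex. For some $\gamma\in[0,1)$, $H$ is $\gamma$-Lipschitz on $B$ and
$\|G_H(x)\|\le\gamma$ for all $x\in B$. The metric projection $P_B$ onto $B$ is
Newton differentiable with $\|G_{P_B}(x)\|\le1$ for all $x\in X$.
\end{assumption}

\begin{theorem}[Localized convergence]\label{th:local}
Under Assumption~\ref{ass:local}, apply Algorithm~\ref{alg:2} with $\tol=0$ and any
$x_0\in X$ to $H\circ P_B$, using the derivative $G_H(P_B(x))G_{P_B}(x)$. Then the
iterates converge finitely or $q$-superlinearly to a point $\hat x$. If
$\hat x\in B$, then $\hat x$ is the unique solution of \eqref{eq:F} in $B$. If
$\hat x\notin B$, then \eqref{eq:F} has no solution in $B$. The second case cannot
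occur if $H(B)\subset B$.
\end{theorem}

\begin{proof}
Since $P_B$ is $1$-Lipschitz, the chain rule (Lemma~\ref{lem:chain}) shows that
$H\circ P_B$ satisfies Assumption~\ref{ass:global}. Theorem~\ref{th:global} gives
the convergence to its unique fixed point $\hat x$. The other claims hold because
$H=H\circ P_B$ on $B$ and $\hat x=H(P_B(\hat x))\in H(B)$.
\end{proof}

\begin{lemma}[Balls]\label{lem:ball}
Let $B$ be the closed ball with center $c$ and radius $r>0$ in a Hilbert space $X$.
Then $P_B$ is Newton differentiable with $G_{P_B}(x):=\Id$ for $x\in B$ and
\[
  G_{P_B}(x)h:=\frac{r}{\|x-c\|}\left(h-\frac{(x-c,h)}{\|x-c\|^2}\,(x-c)\right)
  \qquad\text{for }x\notin B .
\]
Moreover, $\|G_{P_B}(x)\|\le1$ for all $x\in X$.
\end{lemma}

\begin{proof}
We use the usual argument for piecewise smooth maps. On $B$, we have $P_B=\Id$. On
$\{x\mid\|x-c\|\ge r\}$, the projection agrees with $F(x):=c+r(x-c)/\|x-c\|$, which
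is $C^1$ away from $c$, and $G_{P_B}=F'$ outside $B$. Fix $x$. Both sets are
closed, so for small $h$ each of them that contains $x+h$ also contains $x$. The
Newton remainder is therefore either $0$ or $F(x+h)-F(x)-F'(x+h)h=o(\|h\|)$.
Finally, $G_{P_B}(x)$ is an orthogonal projection multiplied by a number in
$(0,1]$.
\end{proof}

\section{Obstacle-type QVIs}

From now on, $X:=H_0^1(\Omega)$. We work in the setting of
\cite[Assumption~3.1]{ACHP}, except that $f$ need not belong to $L^p(\Omega)$.

\begin{assumption}[Data]\label{ass:data}\leavevmode
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\in\N$, is nonempty, open, and bounded.
\item $\max(1,2d/(d+2))<p\le\infty$ and $f\in H^{-1}(\Omega)$.
\item $\Phi_0\colon\Omega\to(-\infty,\infty]$ is Borel measurable and quasi-lower
semicontinuous, and $K(0)\ne\emptyset$. For $v\in X$, the inequality $v\le\Phi_0$
holds a.e.\ if and only if it holds q.e.
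\item $Y_p:=\{v\in X\mid\Delta v\in L^p(\Omega)\}$ is normed by
$\|v\|_{Y_p}:=\|v\|+\|\Delta v\|_{L^p(\Omega)}$.
\end{enumerate}
\end{assumption}

The space $Y_p$ is complete because the distributional Laplacian is closed. By
\ref{S2} and the density of $C_c^\infty(\Omega)$ in $X$,
\begin{equation}\label{eq:green}
  (h,v)=-\int_\Omega v\,\Delta h\,\mathrm{d}x\qquad\forall h\in Y_p,\ v\in X .
\end{equation}
Hence $\|h_1-h_2\|^2\le2\|h_1-h_2\|_{L^{p'}(\Omega)}$ for all $h_1,h_2$ in the
closed unit ball $\Sigma$ of $Y_p$. By \ref{S2}, it follows that \emph{$\Sigma$ is
relatively compact in $X$}.

\subsection{The solution map of the obstacle problem}

We start with two classical properties of \eqref{eq:VI}.

\begin{lemma}[Firm nonexpansiveness]\label{lem:firm}
Under Assumption~\ref{ass:data}, problem \eqref{eq:VI} has a unique solution
$S(\phi)$ for each $\phi\in X$. If $h=\phi-\chi$ and $\delta=S(\phi)-S(\chi)$ with
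$\phi,\chi\in X$, then
\begin{equation}\label{eq:firm}
  (\delta,h-\delta)\ge0 .
\end{equation}
In particular, $S\colon X\to X$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Problem \eqref{eq:VI} characterizes the projection of $(-\Delta)^{-1}f$ onto the
nonempty closed convex set $K(\phi)=\phi+K(0)$. To obtain \eqref{eq:firm}, test the
inequality for $S(\phi)$ with $S(\chi)+h$, test the one for $S(\chi)$ with
$S(\phi)-h$, and add.
\end{proof}

For $\phi\in X$, we introduce the gap, the active set, and the multiplier
\[
  g_\phi:=\phi+\Phi_0-S(\phi),\qquad
  A(\phi):=\{g_\phi=0\},\qquad
  \mu_\phi:=f+\Delta S(\phi)\in H^{-1}(\Omega).
\]
By Assumption~\ref{ass:data}, $g_\phi$ is quasi-lower semicontinuous and
$g_\phi\ge0$ q.e. The space
\[
  V(\phi):=H_0^1(\Omega\setminus A(\phi))
  =\{v\in X\mid v=0\text{ q.e.\ on }A(\phi)\}
\]
is closed by \ref{S3}, and it contains $v^+$ and $v^-$ whenever it contains $v$.

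\begin{definition}\label{def:GS}
For $\phi\in X$, let $G_S(\phi)\in\LL(X,X)$ be the orthogonal projection onto
$V(\phi)^\perp$.
\end{definition}

Equivalently, $G_S(\phi)h=h+z$, where $z\in V(\phi)$ solves
$\langle-\Delta z-\Delta h,v\rangle=0$ for all $v\in V(\phi)$. Thus $G_S$ is
exactly the derivative of \cite[Definition~3.4]{ACHP}. Clearly
$\|G_S(\phi)\|\le1$.

\begin{lemma}[Complementarity]\label{lem:compl}
Under Assumption~\ref{ass:data}, let $\phi\in X$. Then
$\langle\mu_\phi,v\rangle\ge0$ for all $0\le v\in X$, and
$\langle\mu_\phi,v\rangle=0$ for all $v\in V(\phi)$.
\end{lemma}

\begin{proof}
By \eqref{eq:VI},
\begin{equation}\label{eq:VIgap}
  \langle\mu_\phi,z\rangle\le0\qquad
  \text{for all }z\in X\text{ with }z\le g_\phi\text{ a.e.}
\end{equation}
The choice $z=-v$ gives the first claim. As $v=v^+-v^-$, it remains to show
$\langle\mu_\phi,v\rangle\le0$ for $0\le v\in V(\phi)$. If
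$C_c^\infty(\Omega)\ni\zeta_n\to v$ in $X$, then
$V(\phi)\ni\min(v,\zeta_n^+)\to v$ by \ref{S1}. After scaling, we may therefore
assume that $0\le v\le1$ and that $v$ vanishes outside a compact subset of
$\Omega$.

Let $\varepsilon>0$. The set $\{v>0,\ g_\phi\le0\}$ has capacity zero. So it lies in
an open set $O$ with $\capa(O)<\varepsilon^2$ such that, on $\Omega\setminus O$,
$v$ is continuous and $g_\phi$ is lower semicontinuous. The set
$C:=\{v\ge\varepsilon\}\setminus O$ is compact and $g_\phi>0$ on $C$, whence
$g_\phi\ge\kappa$ on $C$ for some $\kappa\in(0,\infty)$. Choose $0\le w\in X$ with
$w\ge1$ a.e.\ on $O$ and $\|w\|\le\varepsilon$. Then
$v_\varepsilon:=(v-w-\varepsilon)^+\in X$ is at most $1$ and vanishes a.e.\ outside
$C$. Thus $\kappa v_\varepsilon\le g_\phi$ a.e., and \eqref{eq:VIgap} gives
$\langle\mu_\phi,v_\varepsilon\rangle\le0$. By \ref{S1}, $v_\varepsilon\to v$ in
$X$ as $\varepsilon\to0$.
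\end{proof}

The next lemma is the core of the paper.

\begin{lemma}[Sign and energy of the remainder]\label{lem:split}
Under Assumption~\ref{ass:data}, let $\phi,\chi\in X$ satisfy
$h:=\phi-\chi\in Y_p$, and put $e:=S(\phi)-S(\chi)-G_S(\phi)h$. Then
\[
  e\ge0\quad\text{a.e.}\qquad\text{and}\qquad
  \|e\|^2\le\int_\Omega|\Delta h|\,e\,\mathrm{d}x .
\]
\end{lemma}

\begin{proof}
Write $V:=V(\phi)$ and $G:=G_S(\phi)$, and split
\[
  e=a+b,\qquad a\in V,\quad b\in V^\perp .
\]
We claim that $a\ge0$ and $b\ge0$. The function $a^-\in V$ is orthogonal to $b$ and
to $Gh$. Hence Lemma~\ref{lem:compl} gives
\[
  -\|a^-\|^2=(a,a^-)=(S(\phi)-S(\chi),a^-)
  =\langle\mu_\chi-\mu_\phi,a^-\rangle=\langle\mu_\chi,a^-\rangle\ge0,
\]
so $a\ge0$. Next, $a$ and $h-Gh$ belong to $V$ and thus vanish q.e.\ on $A(\phi)$.
Therefore
\[
  b=S(\phi)-S(\chi)-h=g_\chi-g_\phi=g_\chi\ge0\qquad\text{q.e.\ on }A(\phi).
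\]
This means that $b^-\in V$. Consequently $-\|b^-\|^2=(b,b^-)=0$, so $b\ge0$.

It follows that $|a-b|\le a+b=e$ a.e. Finally, \eqref{eq:firm} with $\delta=Gh+e$
reads
\[
  0\le\bigl(Gh+e,\,(h-Gh)-e\bigr)=(h,a)-(h,b)-\|e\|^2 .
\]
By \eqref{eq:green}, we conclude that
$\|e\|^2\le(h,a-b)\le\int_\Omega|\Delta h|\,e\,\mathrm{d}x$.
\end{proof}

\begin{theorem}[Newton differentiability of $S$]\label{th:S}
Under Assumption~\ref{ass:data}, the map $S\colon Y_p\to X$ is Newton
differentiable with derivative $G_S$.
\end{theorem}

\begin{proof}
Fix $\phi$. For $t>0$ and $h$ in the unit ball $\Sigma$ of $Y_p$, put
\[
  D_t(h):=\frac{S(\phi+th)-S(\phi)}{t},\qquad
  e_t(h):=D_t(h)-G_S(\phi+th)h .
\]
We have to show that $\|e_t(h)\|\to0$ as $t\searrow0$, uniformly in $h\in\Sigma$.

Let $0<t<s$. For the pairs $(\phi+th,\phi)$ and $(\phi+th,\phi+sh)$, the remainders
in Lemma~\ref{lem:split} are $t\,e_t(h)$ and $s(D_t(h)-D_s(h))-(s-t)e_t(h)$,
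respectively. Both are nonnegative, so
\begin{equation}\label{eq:sandwich}
  0\le(1-t/s)\,e_t(h)\le D_t(h)-D_s(h)\qquad\text{a.e.}
\end{equation}
The energy bound for the first pair, \eqref{eq:sandwich} with $s=2t$, and H\"older's
inequality yield
\begin{equation}\label{eq:second}
  \|e_t(h)\|^2\le\int_\Omega|\Delta h|\,e_t(h)\,\mathrm{d}x
  \le2\,\|D_t(h)-D_{2t}(h)\|_{L^{p'}(\Omega)}=:\eta_t(h).
\end{equation}

By \eqref{eq:sandwich}, $D_t(h)$ increases as $t$ decreases. It is bounded in
$L^{p'}(\Omega)$ because $\|D_t(h)\|\le\|h\|$. As $p'<\infty$, monotone convergence
shows that $D_t(h)$ has a limit in $L^{p'}(\Omega)$ for $t\searrow0$. Hence
$\eta_t(h)\to0$ for each $h\in\Sigma$. Moreover, every $D_t$ is $1$-Lipschitz for
the norm of $X$, so the functions $\eta_t$ have a common Lipschitz constant for
this norm. Since $\Sigma$ is relatively compact in $X$, they tend to zero uniformly
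on $\Sigma$. In view of \eqref{eq:second}, this proves the theorem.
\end{proof}

\subsection{Convergence for the QVI}

\begin{theorem}[Main theorem; {\cite[Theorem~3.7]{ACHP}}]\label{th:main}
Let Assumption~\ref{ass:data} hold. Let $\gamma\in[0,1)$, and let $B$ be either
$X=H_0^1(\Omega)$ or a closed ball of positive radius in $X$. Assume that
\begin{enumerate}
\item $\Phi\colon X\to Y_p$ is locally Lipschitz and Newton differentiable with
derivative $G_\Phi$;
\item $\|\Phi(v_1)-\Phi(v_2)\|\le\gamma\|v_1-v_2\|$ for all $v_1,v_2\in B$;
\item $\|G_\Phi(v)\|_{\LL(X,X)}\le\gamma$ for all $v\in B$.
\end{enumerate}
Then \eqref{eq:Q} is equivalent to \eqref{eq:F} with $H:=S\circ\Phi$, the map $H$
is Newton differentiable with $G_H(u):=G_S(\Phi(u))G_\Phi(u)$, and the following
holds.
\begin{enumerate}[label=\textup{\Roman*)}]
\item If $B=X$, then Assumption~\ref{ass:global} is satisfied. Thus \eqref{eq:Q}
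has a unique solution $\bar u$, and Algorithms~\ref{alg:1} and~\ref{alg:2} converge
as stated in Theorems~\ref{th:vanilla} and~\ref{th:global}. In particular,
Algorithm~\ref{alg:2} with $\tol=0$ converges finitely or $q$-superlinearly to
$\bar u$ from every starting point.
\item If $B$ is a ball, then Assumption~\ref{ass:local} is satisfied. Thus all
conclusions of Theorem~\ref{th:local} hold for Algorithm~\ref{alg:2} applied to
$u=S(\Phi(P_B(u)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence holds by the definition of $S$. We have
$\|G_S(\phi)\|_{\LL(Y_p,X)}\le\|G_S(\phi)\|_{\LL(X,X)}\le1$ for all $\phi$.
Theorem~\ref{th:S} and Lemma~\ref{lem:chain} therefore show that $G_H$ is a Newton
derivative of $H$. Since $S$ and all $G_S(\phi)$ are $1$-Lipschitz on $X$,
conditions ii) and iii) carry over from $\Phi$ and $G_\Phi$ to $H$ and $G_H$. For
$B=X$, this is Assumption~\ref{ass:global}. For a ball, together with
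Lemma~\ref{lem:ball}, it is Assumption~\ref{ass:local}.
\end{proof}

\begin{remark}
In \cite{ACHP}, the conclusion also records that the hypotheses of
\cite[Corollaries~2.11--2.13]{ACHP} are met. Beyond what is stated above, these ask
that $Y_p$ be complete and that $S\colon Y_p\to X$ be Newton differentiable with a
locally bounded derivative. Both were shown in this section.
\end{remark}

\appendix

\section{The chain rule for Newton derivatives}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $F\colon X\to Y$ and $T\colon Y\to Z$ be Newton differentiable maps between
normed spaces. If $F$ is locally Lipschitz and $G_T$ is bounded on $F(X)$, then
$T\circ F$ is Newton differentiable with derivative $G_T(F(x))G_F(x)$.
\end{lemma}

\begin{proof}
Fix $x$, and put $y:=F(x)$ and $k:=F(x+h)-y$, so that $\|k\|_Y=O(\|h\|)$. The Newton
remainder of $T\circ F$ equals
\[
  \bigl[T(y+k)-T(y)-G_T(y+k)k\bigr]+G_T(y+k)\bigl[k-G_F(x+h)h\bigr],
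\]
and both summands are $o(\|h\|)$.
\end{proof}

\section{Proofs of the abstract convergence theorems}\label{app:conv}

In this appendix, $X$ is again an arbitrary real Banach space.

\begin{proof}[Proof of Theorem~\ref{th:vanilla}]
Since $R(\bar x)=0$, we have
$\|R(x)-G_R(x)(x-\bar x)\|=\omega(x)\|x-\bar x\|$ on $U$, where
$\omega(x)\to\omega(\bar x):=0$ as $x\to\bar x$. For $x_i\in U$, the identity
\[
  G_R(x_i)(x_N-\bar x)
  =\bigl[R(x_i)+G_R(x_i)(x_N-x_i)\bigr]-\bigl[R(x_i)-G_R(x_i)(x_i-\bar x)\bigr]
\]
and \eqref{eq:xN} give
\begin{equation}\label{eq:step}
  \|x_N-\bar x\|\le M\bigl(L\rho_i+\omega(x_i)\bigr)\|x_i-\bar x\| .
\end{equation}
Choose $\alpha\in(ML\rho^*,1)$ and a ball in $U$ centered at $\bar x$ on which
$M(L\rho^*+\omega)\le\alpha$. If $x_0$ lies in this ball, so do all iterates, and
$\|x_{i+1}-\bar x\|\le\alpha\|x_i-\bar x\|$. This proves ii), and i) follows from
$\|R(x_i)\|\le L\|x_i-\bar x\|$. If $\rho_i\to0$, then the factor in
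\eqref{eq:step} tends to zero, which proves iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Banach's fixed-point theorem provides the unique solution $\bar x$. Put
$L:=1+\gamma$ and $M:=(1-\gamma)^{-1}$. The Neumann series gives
$\|G_R(x)^{-1}\|\le M$. By the triangle inequality, $R$ is $L$-Lipschitz and
\begin{equation}\label{eq:equiv}
  M^{-1}\|x-\bar x\|\le\|R(x)\|\le L\|x-\bar x\|\qquad\forall x\in X .
\end{equation}
Since $\|R(H(x))\|=\|H(x)-H(H(x))\|\le\gamma\|R(x)\|$, the choice of $x_{i+1}$ and
\eqref{eq:xB} imply
\[
  \|R(x_{i+1})\|\le\|R(x_B)\|\le\|R(H(x_i))\|+L\|x_B-H(x_i)\|
  \le(\gamma+L\tau_i)\|R(x_i)\| .
\]
In case i), the last factor is at most $\lambda$. Hence
$\|R(x_i)\|\le\lambda^i\|R(x_0)\|$, which gives the bound on the index, and
\eqref{eq:equiv} gives the bound on the error.

In case ii), the algorithm can only stop at $\bar x$. If it does not stop, then
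$\gamma+L\tau_i\to\gamma<1$ implies $R(x_i)\to0$, and so $x_i\to\bar x$. By
\eqref{eq:equiv} and \eqref{eq:step}, whose derivation did not use the bound on
$\rho^*$,
\[
  \|x_{i+1}-\bar x\|\le M\|R(x_{i+1})\|\le M\|R(x_N)\|\le ML\|x_N-\bar x\|
  =o(\|x_i-\bar x\|).
\]
By \eqref{eq:equiv}, the residuals converge $q$-superlinearly as well.
\end{proof}

\end{document}
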